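# Existence and Uniqueness of the Proximal Geometry of the Wonham Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual descriptions of optimal filtering as steepest descent use one geometry for the prediction and another for the Bayes update. We ask whether a single geometry, fixed before the sensor is chosen, can generate the whole Wonham filter, and we show that this requirement is rigid. For a reversible chain outside two explicit families, it determines both the metric and the potential up to a common factor. The metric is the Fisher–Rao metric of the squared and reweighted posterior, and the potential is the Donsker–Varadhan functional plus an expected misfit. In the two exceptional families the geometry is not unique, and for a nonreversible chain there is none. The competing divergences are not assumed to be smooth, convex or symmetric. For diffusions on a closed manifold, we prove that the Kushner–Stratonovich equation is a gradient flow for every sensor if and only if the drift is a gradient.

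## I. Introduction

Let $X(t)$ be an irreducible continuous time Markov chain on $\{1,\dots,m\}$, $m\ge2$, with rate matrix $Q$ and stationary distribution $\mu$. It is observed through

$$dZ(t)=h(X(t))\,dt+\sigma(t)\,dW(t),\tag{1}$$

where the sensor $h$ is injective, $\sigma>0$ is continuously differentiable, and $W$ is an independent standard Wiener process. By Wonham [1], the posterior probabilities $\pi_j(t)=\mathbb P\{X(t)=j\mid Z(s),\,s\le t\}$ satisfy

$$d\pi_j=(\pi Q)_j\,dt+\sigma^{-2}\pi_j(h_j-\widehat h)(dZ-\widehat h\,dt),\qquad \widehat h:=\sum_i h_i\pi_i .\tag{2}$$

Following Jordan, Kinderlehrer and Otto [2], a series of papers [3]–[5] has sought to describe filtering equations as gradient flows. Halder and Georgiou [6] obtained (2) by alternating two proximal steps. Their Bayes step uses the Kullback–Leibler divergence. Their prediction step, available when the chain is reversible, uses a weighted Euclidean distance. Since the two geometries differ, this does not tell us whether the filter itself is a gradient flow. It also leaves open whether any geometry is canonical, and what happens without reversibility.

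We answer these questions for geometries that, like those of [6], do not depend on the sensor. Call $Q$ *exceptional* if one of the following holds:

- it has *product form*, $Q_{ij}=\alpha_i\beta_j$ for all $i\neq j$, with $\alpha,\beta>0$;
- it is a *star*, meaning that every transition starts or ends at one fixed state.

Exceptional chains are reversible, and for $m\le3$ every reversible chain is exceptional. Our main result, Theorem 2, is the following trichotomy.

| Chain | Geometries that generate the filter, up to scale |
|---|---|
| not reversible | none |
| reversible, not exceptional | exactly one, with a unique potential |
| exceptional | more than one |

The uniqueness is analogous to Čencov's characterization of the Fisher metric [7], with compatibility with filtering as the axiom. It has no counterpart for the prior flow alone. For that flow, Dietert [8] showed that a smooth gradient structure exists precisely when $Q$ is real diagonalizable, and that for $m\ge3$ the metric is never unique, even when the potential is prescribed. See [9], [10] for general vector fields.

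With a frozen observation, the filter is a selection–mutation equation [11]. Hofbauer [12] showed that this equation is a Fisher–Rao gradient flow precisely when the mutation rates depend only on the target state, which is a special case of product form. Our existence statements transfer another known fact to filtering: the normalized imaginary time Schrödinger flow descends a Rayleigh quotient. Claisse, Conforti, Ren and Wang [13] gave a Kullback–Leibler proximal scheme for that flow. The main contribution here is the converse direction, namely the uniqueness and nonexistence theorems.

Section II formulates the problem. Section III gives the single recursion, and Section IV states the trichotomy. Section V treats metrics that may depend on the sensor, and diffusion signals. Section VI revisits the examples of [6], and Section VII concludes.

*Notations.* Vectors are viewed as functions of the state, and products, quotients, powers and logarithms of vectors are entrywise. The constant vector is $\mathbf 1$, and $\mathbf 1_j$ is the indicator of state $j$. We write $\mathbb E_\rho$, $\operatorname{Var}_\rho$, $\operatorname{Cov}_\rho$ for moments under $\rho$, and $D_{\rm KL}$ for the Kullback–Leibler divergence.

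## II. Main Idea

We identify a positive probability vector $p$ with $x=\log p$ in the space $E:=\mathbb R^m/\mathbb R\mathbf 1$, normed by $|x|:=\max_jx_j-\min_jx_j$. By Itô's formula, (2) becomes the following equation in $E$:

$$dx=F(x)\,dt+\sigma^{-2}\big(h\,dZ-\tfrac12h^2\,dt\big),\qquad F_j(x):=\sum_iQ_{ij}e^{x_i-x_j}.\tag{3}$$

On a time step over which $Z$ has slope $y$, the vector field to be followed is therefore

$$F(x)-c,\qquad c:=\frac{(y-h)^2}{2\sigma^2}.\tag{4}$$

We call $c$ the *misfit*. Every element of $E$ with distinct entries is the misfit of an injective sensor at $y=0$, so misfits are dense in $E$.

**Definition 1.** A *divergence* is a function $D:E\times E\to[0,\infty]$ such that each point of $E$ has a neighborhood in which $D(z,x)$ lies between two positive multiples of $|z-x|^2$. It is *admissible* for $Q$ if, for every misfit $c$, there is a lower semicontinuous potential $\Phi_c:E\to\mathbb R$ with the following property. For $x$ in any compact set and all small $\lambda>0$, there are minimizers

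$$z_\lambda(x)\in\operatorname*{arg\,min}_{z\in E}\ D(z,x)+\lambda\Phi_c(z)$$

such that, uniformly on that set,

$$z_\lambda(x)=x+\lambda\big(F(x)-c\big)+o(\lambda).\tag{5}$$

Thus admissibility is first order consistency of the proximal step with the filter. Divergences include squared Riemannian and Finsler distances, squared total variation, and nondegenerate Bregman and $f$-divergences. The potential may depend on $c$ in any way.

Since (5) concerns small steps, we define the *geometry* of $D$ to be

$$R_D(x,v):=\liminf_{\lambda\downarrow0,\ w\to v}\lambda^{-2}D(x+\lambda w,x).\tag{6}$$

If $D$ is half the squared distance of a Riemannian metric $g$, then $R_D(x,v)=\frac12g_x(v,v)$.

The source of rigidity is easiest to see for a smooth metric. Bayes updates are translations of $E$, and requiring them to be gradients forces $g$ to be a Hessian. Requiring $F$ to be a gradient as well then forces the Jacobian

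$$L(x):=F'(x),\qquad (Lv)_j=\sum_iQ_{ij}e^{x_i-x_j}(v_i-v_j),\tag{7}$$

to be self-adjoint for $g$ at every point. These two conditions are the equations for a convex entropy of a system of conservation laws with flux $F$ [14], and they are overdetermined when $m\ge4$. We show that they persist in a weak form for every admissible divergence, and then we solve them.

## III. A Single Proximal Recursion for the Filter

Suppose that $Q$ is reversible, so that the matrix $S_{ij}:=\sqrt{\mu_i/\mu_j}\,Q_{ij}$ is symmetric. Set

$$\rho(p):=\frac{p^2/\mu}{\sum_ip_i^2/\mu_i},\qquad I(\rho):=-\sum_{i,j}S_{ij}\sqrt{\rho_i\rho_j}.\tag{8}$$

The map $p\mapsto\rho(p)$ is a diffeomorphism of the open simplex. At an equilibrium of (4), $\rho$ is the ancestral distribution of population genetics [15]. The convex functional $I$ is the Donsker–Varadhan rate function of the chain [16]. Define

$$D^\star(p,q):=\tfrac12D_{\rm KL}\big(\rho(p)\,\|\,\rho(q)\big),\qquad \Phi^\star_c(p):=I(\rho(p))+\mathbb E_{\rho(p)}[c].\tag{9}$$

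**Theorem 1.** *Let $Q$ be reversible. Then $D^\star$ is admissible with potentials $\Phi_c^\star$, and $R_{D^\star}(x,v)=\operatorname{Var}_\rho(v)$.*

*Further, let $t_k=k\lambda$, and let $c_k$ be the misfit with $y=(Z(t_k)-Z(t_{k-1}))/\lambda$ and $\sigma=\sigma(t_{k-1})$. For every $\lambda>0$, each step of*

$$p_k=\operatorname*{arg\,min}_p\ D^\star(p,p_{k-1})+\lambda\Phi^\star_{c_k}(p),\qquad p_0=\pi(0)>0,\tag{10}$$

*is strictly convex in $\rho$ and has a unique, positive solution. For each $T<\infty$, almost surely,*

$$\max_{t_k\le T}|\log p_k-\log\pi(t_k)|=O\big(\sqrt{\lambda\log(1/\lambda)}\big)\quad\text{as }\lambda\downarrow0 .$$

*Proof.* See Appendix A. ∎

**Remark 1.** This geometry combines the two used in [6]. In the variable $\rho$, it is the entropic geometry of their Bayes step. In the variable $p$, it measures angles in the inner product $\langle p,q\rangle=\sum_ip_iq_i/\mu_i$ of their prediction step, and $I=-\langle pQ,p\rangle/\langle p,p\rangle$.

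## IV. Uniqueness of the Geometry

**Theorem 2.** *Let $Q$ be irreducible.*

1. *If $Q$ is not reversible, no divergence is admissible.*
2. *If $Q$ is reversible and not exceptional, then for every admissible $D$ there is a constant $\kappa>0$ such that*
$$R_D(x,v)=\kappa\operatorname{Var}_{\rho}(v)\quad\text{for almost every }x\text{ and every }v.$$
*For every misfit $c$, every potential as in Definition 1 equals $\kappa\Phi^\star_c$ plus a constant.*
3. *If $Q$ is exceptional, there is a smooth admissible divergence whose geometry is not a constant multiple of $R_{D^\star}$.*

*Proof.* See Appendix B. ∎

In case 2, it is part of the conclusion that the geometry is Riemannian, and that the potential is analytic in $p$ and affine in the misfit. This case includes every birth–death chain with at least four states.

The result also applies to two-step schemes that use the same metric in both steps, and then finitely many sensors suffice. We say that a vector field $Y$ is a *gradient* for a Riemannian metric $g$ if $g(Y,\cdot)=-d\Phi$ for some $C^1$ function $\Phi$.

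**Corollary 1.** *Let $h^{(1)},\dots,h^{(r)}$ be sensors which, together with their squares and $\mathbf 1$, span $\mathbb R^m$. Suppose that the prior field $F$, and the Bayes fields $-c$ of these sensors for all $y\in\mathbb R$, are gradients for one continuous Riemannian metric $g$. Then $Q$ is reversible. Unless $Q$ is exceptional, $g$ is a constant multiple of $\operatorname{Cov}_\rho$.*

*Proof.* The given misfits span $E$, and gradients form a vector space. Hence $F-c$ is a gradient for every $c$. The function $R(x,v)=\frac12g_x(v,v)$ then has the properties listed in Lemma 1 of Appendix B. The proofs of cases 1 and 2 use only those properties. ∎

For $m=3$, any single injective sensor meets the spanning condition.

## V. Sensor-Dependent Metrics and Diffusion Signals

For Riemannian metrics, the obstruction survives even if the metric is tailored to the sensor. In this form it extends to diffusions.

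Let $\mathcal M$ be a closed connected Riemannian manifold, and let the signal have generator $\Delta+b\cdot\nabla$ with $b$ smooth. It is reversible precisely when $b$ is a gradient. Sensors are now arbitrary smooth functions. The logarithm of the posterior density lies in $E:=C^\infty(\mathcal M)/\mathbb R$, and the Kushner–Stratonovich equation takes the form (3) with

$$F(x)=\Delta x+|\nabla x|^2-b\cdot\nabla x-\operatorname{div}b .$$

Here a Riemannian metric means any family of inner products $g_x$ on $E$ such that each function $x\mapsto g_x(v,w)$ is continuous on finite dimensional affine subspaces. Potentials are only required to be $C^1$ on such subspaces.

**Theorem 3.** *Let the signal be an irreducible finite chain or a diffusion as above. The following are equivalent.*

1. *The signal is reversible.*
2. *There is a continuous Riemannian metric for which all the fields (4) are gradients.*
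3. *For each sensor, there is a continuous Riemannian metric for which the field (4) with $y=0$ is a gradient.*

*If $b=-\nabla U$, one may take $g=2\operatorname{Cov}_\rho$ and $\Phi_c=\mathbb E_\rho[\,|\nabla(x+U)|^2+c\,]$, where $\rho\propto e^{2x+U}$.*

*Proof.* See Appendix C. ∎

## VI. Examples

Both chains below are taken from [6].

### A. Example 1

Let

$$Q=\begin{bmatrix}-1&1/2&1/2\\2&-2&0\\3&0&-3\end{bmatrix}.$$

Here $\rho\propto(p_1^2/12,\,p_2^2/3,\,p_3^2/2)$, and the filter is the limit of (10) with

$$I(\rho)=\big(\sqrt{\rho_1/2}-\sqrt{2\rho_2}\big)^2+\big(\sqrt{\rho_1/2}-\sqrt{3\rho_3}\big)^2 .$$

This chain is a star, so Appendix B supplies a second geometry.

### B. Example 2

The matrix

$$Q=\begin{bmatrix}-5&3&2\\4&-10&6\\3&4&-7\end{bmatrix}$$

is not reversible. Its eigenvalues are $0$ and $-11\pm\sqrt8$, so its prior flow is a gradient flow by [8]. By Corollary 1, however, no continuous Riemannian metric serves for both the prediction and the Bayes step, whichever injective sensor is used.

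Now take the sensor $h=0.01\,(-1,0,1)$ of [6], with $\sigma=0.0025$ and $y=0.00125$. Then $c=(10,0,6)$ modulo constants. The characteristic polynomial of $Q+\operatorname{diag}(17-c)$ is $\zeta^3-13\zeta^2+8\zeta-4$, with discriminant $-19328$. It has nonreal roots, so by Appendix C even this one vector field is not a gradient for any continuous Riemannian metric.

## VII. Conclusions

Requiring one geometry for prediction and measurement singles out, for every reversible chain that is not exceptional, one metric and one potential. The same requirement shows that the reversibility assumption in [6] cannot be removed by a better choice of a common divergence. Our classification concerns families of sensors. We have not characterized the individual triples $(Q,h,\sigma)$ that admit a metric, nor proved uniqueness for diffusions.

## Appendix

### A. Proof of Theorem 1

From (8), we have $F=S\sqrt\rho/\sqrt\rho=-\nabla_\rho I$. The derivative of $\rho$ with respect to $x$ in the direction $v$ is $2\rho\,(v-\mathbb E_\rho v)$. Hence

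$$R_{D^\star}(x,v)=\operatorname{Var}_\rho(v),\qquad d\Phi_c^\star=-2\operatorname{Cov}_\rho(F-c,\cdot).\tag{11}$$

As a function of $\rho$, the objective in (10) is continuous and strictly convex on the closed simplex. Its inward derivative at the boundary is $-\infty$. The minimizer is thus unique and interior. In logarithmic coordinates, the stationarity condition for a step from $x$ to $z$ is

$$z=x+\lambda\big(F(z)-c\big).\tag{12}$$

By (3), $F_j(z)\le F_j(z')$ at a state $j$ where $z-z'$ is largest, and the opposite inequality holds where it is smallest. Therefore

$$|z-z'|\le\big|z-z'-\lambda\big(F(z)-F(z')\big)\big|.\tag{13}$$

Taking $z'=x$ gives $|z-x|\le\lambda|F(x)-c|$, and (5) follows from (12).

The solution of (3) satisfies $x(t_k)=x(t_{k-1})+\lambda(F(x(t_k))-c_k)+r_k$, where

$$r_k=\int_{t_{k-1}}^{t_k}\!\big[F(x(s))-F(x(t_k))\big]ds+\int_{t_{k-1}}^{t_k}\!\big[\sigma^{-2}(s)-\sigma^{-2}(t_{k-1})\big]\big(h\,dZ-\tfrac12h^2ds\big).$$

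Let $\varepsilon(\lambda)$ be $\lambda$ plus the modulus of continuity of $Z$ on $[0,T]$. Integration by parts shows that $x$ has modulus of continuity $O(\varepsilon(\lambda))$, and that $|r_k|=O(\lambda\varepsilon(\lambda))$ uniformly in $k$. By (13), the error grows by at most $|r_k|$ at step $k$, so it is $O(\varepsilon(\lambda))$ on $[0,T]$. Lévy's modulus of continuity gives the stated rate. ∎

### B. Proof of Theorem 2

Put $n:=m-1=\dim E$.

#### 1) From the recursion to a linear system

Let $D$ be admissible and write $R=R_D$. Fix a countable dense set $\mathcal C$ of misfits and a potential for each. Any prescribed misfit and potential can be included.

**Lemma 1.** *The function $R$ is measurable, positively homogeneous of degree two in $v$, and, locally in $x$, bounded between positive multiples of $|v|^2$. Each $\Phi_c$ is locally Lipschitz. For almost every $x$, the function $R(x,\cdot)$ is convex, and*

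$$-d\Phi_c(x)\in\partial_vR\big(x,F(x)-c\big)\quad\text{for all }c\in\mathcal C,\tag{14}$$

*where $\partial_v$ denotes the subdifferential.*

*Proof.* Homogeneity, the bounds, and lower semicontinuity in $v$ follow from (6).

On a small closed ball, let $M_\lambda(x):=\Phi_c(z_\lambda(x))+D(z_\lambda(x),x)/\lambda$. If $|x-x'|\le\lambda$, using $z_\lambda(x)$ as a competitor at $x'$ gives $M_\lambda(x')\le M_\lambda(x)+K\lambda$, with $K$ independent of $\lambda$. Chaining along a segment yields

$$|M_\lambda(x)-M_\lambda(x')|\le K(|x-x'|+\lambda)$$

throughout the ball. Also $\Phi_c(z_\lambda(x))\le M_\lambda(x)\le\Phi_c(x)$, so $M_\lambda\to\Phi_c$ pointwise by lower semicontinuity. Hence $\Phi_c$ is locally Lipschitz.

By Rademacher's theorem, all the $\Phi_c$, $c\in\mathcal C$, are differentiable at almost every $x$. Fix such an $x$, and write $v_c=F(x)-c$. Compare $z_\lambda(x)$ with the competitor $x+\lambda w$, divide by $\lambda^2$, and pass to the limit along a sequence realizing (6). We obtain

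$$R(x,v)\ge R(x,v_c)-d\Phi_c(x)(v-v_c)\quad\text{for all }v.$$

The supremum over $c$ of the right side is a finite convex function, hence continuous. It is at most $R(x,\cdot)$, with equality on the dense set $\{v_c\}$. Lower semicontinuity gives equality everywhere, which proves convexity and (14). Finally, homogeneity gives $2R(x,v_c)=-d\Phi_c(x)v_c$, so this supremum is measurable in $(x,v)$. ∎

Call a locally bounded measurable field $G$ of symmetric bilinear forms on $E$ a *symmetrizer* if, for all constant vectors $\xi,\eta,\theta$,

$$G(L\xi,\eta)=G(\xi,L\eta),\qquad \partial_\xi G(\eta,\theta)=\partial_\eta G(\xi,\theta)\tag{15}$$

in the sense of distributions.

**Lemma 2.** *For every $\psi\in C_c^\infty(E)$, the field*

$$G^\psi_x(\xi,\eta):=\int R(x,v)\,\partial_\xi\partial_\eta\psi(v)\,dv$$

*is a symmetrizer. If $\psi\ge0$ and $\psi(0)>0$, it is positive definite almost everywhere.*

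*Proof.* The differential $P:=d_vR$ exists for almost every $(x,v)$. By Fubini's theorem, for almost every $c\in E$ it exists at $(x,F(x)-c)$ for almost every $x$. Fix such a $c$, and take $c_k\in\mathcal C$ tending to $c$. By (14), $-d\Phi_{c_k}(x)\to P(x,F(x)-c)$ almost everywhere and locally boundedly. The limit is therefore a closed one-form in $x$.

Test closedness against $x\mapsto\varphi(x,F(x)-c)$, where $\varphi\in C_c^\infty(E\times E)$. Integrate over $c$, and substitute $v=F(x)-c$. This gives

$$\iint\big[P(\xi)\,\partial^x_\eta\varphi-P(\eta)\,\partial^x_\xi\varphi\big]dx\,dv+\iint\big[P(\xi)\,\partial^v_{L\eta}\varphi-P(\eta)\,\partial^v_{L\xi}\varphi\big]dx\,dv=0 .$$

Since $P$ is homogeneous of degree one in $v$, replacing $\varphi(x,v)$ by $\varphi(x,v/t)$ multiplies the two integrals by $t^{n+1}$ and $t^n$, respectively. So each vanishes. Taking $\varphi=\chi(x)\psi(v)$ in the second, and $\varphi=\chi(x)\partial_\theta\psi(v)$ in the first, gives (15).

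For $\xi\ne0$, the distribution $\partial_\xi^2R(x,\cdot)$ is a nonnegative measure. It charges every neighborhood of $0$, because $R(x,\pm t\xi)>0=R(x,0)$. This gives positivity. ∎

#### 2) Nonreversible chains

For $V\in\mathbb R^m$, let $e^x$ be the positive left Perron eigenvector of $Q+\operatorname{diag}V$, with eigenvalue $s$. Then $F(x)+V=s\mathbf 1$, and by (7),

$$L(x)\ \text{ is similar on }\mathbb R^m\text{ to }\ (Q+\operatorname{diag}V)^T-s .\tag{16}$$

If an admissible divergence exists, Lemma 2 shows that $L(x)$ has real spectrum for almost every $x$, and hence for every $x$. Case 1 now follows from the next lemma. Al Ahmadieh and Vinzant [17, Theorem 6.6] proved a more general result of this kind for stable determinantal polynomials. We include a direct proof.

**Lemma 3.** *If $Q+\operatorname{diag}V$ has real spectrum for all $V\in\mathbb R^m$, then $Q$ is reversible.*

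*Proof.* Suppose not. By Kolmogorov's criterion, there is a cycle whose forward and backward products of rates satisfy $P_+>P_-\ge0$. Take a shortest one, labelled $1,\dots,r$, with $r\ge3$.

This cycle has no chord. Indeed, suppose $Q_{ij}>0$ for nonadjacent $i,j$. The two shorter cycles determined by the chord are balanced. Balance of the one that uses $i\to j$ forces $Q_{ji}>0$. Multiplying the two balance equations then gives $P_+=P_-$.

Let $Q'$ be the principal submatrix on the cycle. It inherits the hypothesis, as one sees by sending the other entries of $V$ to infinity. Thus the homogeneous polynomial $(s,V)\mapsto\det(sQ'+\operatorname{diag}V)$ is hyperbolic in the direction $(0,\mathbf 1)$: it has only real roots along each real line in that direction. Gårding's theorem [18] states that a hyperbolic polynomial is hyperbolic in every direction lying in the same connected component of its nonvanishing set. Hence

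$$t\mapsto\det\big(Q'+\operatorname{diag}(V+tw)\big)\tag{17}$$

has only real roots whenever $w>0$. By Hurwitz's theorem, this also holds for $w=\mathbf 1_1+\mathbf 1_r$, unless (17) vanishes identically.

Choose $V_2,\dots,V_{r-1}$ so that the block on these states has a prescribed determinant $\delta\neq0$. Then choose $V_1,V_r$ so that the Schur complement $\Sigma$ on $\{1,r\}$ has zero diagonal. Now (17) equals $\delta(t^2-\Sigma_{1r}\Sigma_{r1})$, so $\Sigma_{1r}\Sigma_{r1}\ge0$. With $u=(-1)^r/\delta$,

$$\Sigma_{1r}=Q_{1r}+u\,Q_{12}\cdots Q_{r-1,r},\qquad \Sigma_{r1}=Q_{r1}+u\,Q_{r,r-1}\cdots Q_{21}.$$

The first expression changes sign at some $u$. The second is nonzero there, because $P_+\ne P_-$. This is a contradiction. ∎

#### 3) Triple products of eigenvectors

In this step and the next, $Q$ is reversible and not exceptional, so $m\ge4$. The letters $a,b,a',b'$ denote states.

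**Lemma 4.** *For almost every $V\in\mathbb R^m$, the matrix $S+\operatorname{diag}V$ has simple spectrum, its orthonormal eigenvectors $\phi_0,\dots,\phi_n$ have no zero entries, and*

$$\sum_a\frac{\phi_i(a)\phi_j(a)\phi_k(a)}{\phi_l(a)}\ne0\quad\text{for all distinct }i,j,k,l.\tag{18}$$

*Proof.* Let $\mathcal Y$ be the complex manifold of pairs consisting of a vector $V\in\mathbb C^m$ for which the spectrum is simple, and an ordering of the eigenvalues. We first show that $\mathcal Y$ is connected.

In the connected region where $|V_a-V_b|>4\|S\|$ for all $a\neq b$, each eigenvalue is within $\|S\|$ of exactly one $V_a$. This labels the eigenvalues by states. Suppose $S_{ab}>0$ with $a\neq b$. Keep the other entries of $V$ very large and far apart, and move $V_a$ around one of the two simple zeros of

$$(S_{aa}+V_a-S_{bb}-V_b)^2+4S_{ab}^2 .$$

Two eigenvalues stay close to those of the $2\times2$ block on $\{a,b\}$ and are interchanged. The others return to their places. The transition graph is connected, so these transpositions generate all permutations, and $\mathcal Y$ is connected.

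The entries $\Pi_i(a,b)=\phi_i(a)\phi_i(b)$ of the eigenprojections are holomorphic on $\mathcal Y$. No $\Pi_i(a,a)$ vanishes identically, since it is close to $1$ for widely separated $V$ and a suitable ordering. Up to a generically nonzero factor, the sum in (18) is the meromorphic function $\sum_a\Pi_i(a,1)\Pi_j(a,1)\Pi_k(a,1)/\Pi_l(a,1)$. Reordering the eigenvalues permutes these functions transitively. So either the lemma holds, or all the sums in (18) vanish identically. Assume the latter.

Work on an open set of generic real $V$, with eigenvalues $\zeta_i$. Put $w=\phi_1/\phi_0$ and $B=\operatorname{diag}w$. For distinct $j,k$, both different from $1$, we have $\phi_j^TB\phi_k=0$. This follows from orthogonality if one index is $0$, and from our assumption otherwise. In the eigenbasis, the commutator $[S+\operatorname{diag}V,B]=[S,B]$ is thus supported on one row and one column. Therefore

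$$\operatorname{rank}[S,B]\le2.\tag{19}$$

The matrix $B^{-1}[S,B]$ has trace zero, and $\phi_0$ is an eigenvector of it with eigenvalue $\zeta_1-\zeta_0\ne0$. By (19), it has exactly two nonzero eigenvalues, both simple. Hence the line $\mathbb Rw$ determines the line $\mathbb R\phi_0$ up to two choices. In turn, $\mathbb R\phi_0$ determines $V$ modulo constants.

The smooth map $V\mapsto\mathbb Rw$, from an open subset of $E$ to $n$-dimensional projective space, is therefore at most two-to-one. By the constant rank theorem, its image has nonempty interior. Since (19) is a polynomial condition, it holds for every $w\in\mathbb R^m$.

Take $w=\mathbf 1_a+\mathbf 1_{a'}$. The principal submatrix of $[S,B]$ on four distinct states $a,a',b,b'$ is singular, which means that

$$S_{ab}S_{a'b'}=S_{ab'}S_{a'b}.\tag{20}$$

If the transition graph has no two disjoint edges, it is a star. Otherwise, (20) shows that two disjoint edges span a complete subgraph. It also shows that a vertex adjacent to a complete subgraph of size at least four is adjacent to all of it. The graph is then complete. By (20), $s_a:=(S_{ab}S_{ab'}/S_{bb'})^{1/2}$ does not depend on $b,b'$, and $S_{ab}=s_as_b$ for $a\ne b$. So $Q$ has product form. Either way $Q$ is exceptional, a contradiction. ∎

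#### 4) Uniqueness

With $u=\sqrt\rho$, formula (7) reads $Lv=u^{-1}(S-\operatorname{diag}F)(uv)$. So $L$ is self-adjoint for $C:=\operatorname{Cov}_\rho$. Since $C$ is the Hessian of $\frac14\log\sum_ae^{2x_a}/\mu_a$, it is a symmetrizer. We study (15) in an eigenframe, as is customary for entropies of conservation laws [19].

**Lemma 5.** *Every symmetrizer is almost everywhere equal to a constant multiple of $C$.*

*Proof.* The matrix $L$ is an irreducible generator, so it is invertible on $E$. Thus $F:E\to E$ is a local diffeomorphism, and the conclusions of Lemma 4 hold at $V=-F(x)$ for $x$ in an open set of full measure. Work locally in that set, with $\phi_0=u$.

The vectors $e_i=\phi_i/u$, $1\le i\le n$, form a smooth $C$-orthonormal frame with $\mathbb E_\rho e_i=0$. They satisfy $Le_i=\ell_ie_i$, with distinct nonzero $\ell_i$. By (18), $\tau_{ijk}:=\mathbb E_\rho[e_ie_je_k]$ is nonzero for distinct $i,j,k$.

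Differentiating (7) gives $F''(v,w)=L(vw)-vLw-wLv$, so

$$C\big(F''(e_i,e_j),e_k\big)=(\ell_k-\ell_i-\ell_j)\,\tau_{ijk}.\tag{21}$$

A symmetrizer $G$ is diagonal in this frame. Write

$$g_i:=G(e_i,e_i),\qquad g_{ij}:=\frac{g_i-g_j}{\ell_i-\ell_j}.$$

Let $T_{ijk}$ be the frame components of the distributional derivative of $G$. By (15), they are symmetric in all three indices. Differentiating the first identity in (15) and using (21), we get

$$T_{ijk}=\tau_{ijk}\,(g_j+g_k-\ell_i\,g_{jk}),\qquad j\ne k.\tag{22}$$

For distinct $i,j,k$, the equality $T_{jik}=T_{kij}$ becomes

$$g_{ij}\,(\ell_i+\ell_k-\ell_j)=g_{ik}\,(\ell_i+\ell_j-\ell_k).\tag{23}$$

We claim that all $g_{ij}$ vanish almost everywhere.

*The case $m\ge5$.* Take distinct $i,j,k,l$, and set $\alpha_1=\ell_k-\ell_j$, $\alpha_2=\ell_l-\ell_k$, $\alpha_3=\ell_j-\ell_l$. These are nonzero and sum to zero. Applying (23) successively to the pairs $(j,k)$, $(k,l)$, $(l,j)$ gives

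$$0=g_{ij}\Big[\prod_s(\ell_i+\alpha_s)-\prod_s(\ell_i-\alpha_s)\Big]=2\alpha_1\alpha_2\alpha_3\,g_{ij}.$$

*The case $m=4$.* Put $\delta_k:=2\ell_k-\operatorname{tr}L$. We shall see below that $\delta_1\delta_2\delta_3\ne0$ almost everywhere. Where this holds, (23) gives a single locally bounded function $\gamma$ such that $g_{ij}=\gamma\delta_k$ whenever $\{i,j,k\}=\{1,2,3\}$.

Let $\partial_k$ denote differentiation along $e_k$. First order eigenvalue perturbation and (21) give

$$\partial_k\ell_j=-\ell_k\tau_{jjk}\quad\text{for all }j,k.$$

For $j\ne k$, differentiate $C(e_j,e_j)=1$ and apply (22) to $C$. This gives $C(\partial_ke_j,e_j)=-\tau_{jjk}$, and so

$$\partial_kg_j=T_{jjk}-2\tau_{jjk}g_j=(\ell_k-2\ell_j)\,\tau_{jjk}\,g_{jk}.$$

Apply $\partial_k$ to the identity $g_i-g_j=\gamma\delta_k(\ell_i-\ell_j)$, insert these two formulas, and cancel the factor $\ell_i-\ell_j$. The result is

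$$\delta_k\,\partial_k\gamma=\gamma\sum_{s=1}^3(2\ell_s-\ell_k)\,\tau_{ssk}.$$

Equivalently, $d\gamma=\gamma\omega$, where

$$\omega:=\big(d\operatorname{tr}L-d\operatorname{tr}(L^2)\circ L^{-1}\big)\circ(2L-\operatorname{tr}L)^{-1}.\tag{24}$$

It follows that $\gamma\,d\omega=0$. Both $\delta_1\delta_2\delta_3$ and the coefficients of $\omega$ are rational in $e^x$. It therefore suffices to show that neither $\delta_1\delta_2\delta_3$ nor $d\omega$ vanishes identically.

We check this in a limit. Fix a state $o$, and let $r_a$ be the graph distance from $o$ to $a$. As $\varepsilon\downarrow0$, the fields $\varepsilon F(x+r\log\varepsilon)$ converge locally uniformly, with all derivatives, to

$$F^0_a(x)=\sum_{b:\ r_b=r_a-1}Q_{ba}e^{x_b-x_a}.$$

Formula (24) commutes with translations and is unchanged when $F$ is multiplied by a constant. So it is enough to prove the two nonvanishing statements for $F^0$, with Jacobian $L^0$ and form $\omega^0$.

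In the coordinates $x_o=0$, the matrix $L^0$ is triangular, with eigenvalues $\ell_a=-F_a^0(x)$ for $a\ne o$. By choosing the $x_a$ in order of distance, we can give these any negative values. This proves the first statement.

Name the three states other than $o$ as $i,j,k$, with $j$ at maximal distance from $o$. Choose the point where $(\ell_i,\ell_j,\ell_k)=(-1,-1,-2)$. There $\delta_k=0$ and $\delta_i=\delta_j=2$. Near this point, let $e$ and $e^*$ be smooth right and left eigenvectors for the simple eigenvalue $\ell_k$, with $e^*(e)=1$. Since $d\ell_a(v)=-(L^0v)_a$, formula (24) gives

$$\omega^0=\frac{A}{\delta_k}\,e^*+\text{a smooth form},\qquad A=\sum_{a\neq o}(2\ell_a-\ell_k)\,e(a).$$

At our point $A=-2e(k)$, which is nonzero by triangularity. Also $L^0\mathbf 1_j=\ell_j\mathbf 1_j$, so $e^*(\mathbf 1_j)=0$, while $d\delta_k(\mathbf 1_j)=\ell_j\ne0$. Therefore $\delta_k^2\,d\omega^0$ tends to $-A\,d\delta_k\wedge e^*\neq0$ at this point. This proves the second statement, and hence $\gamma=0$ almost everywhere.

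In both cases $G=\beta C$ almost everywhere on $E$, for a locally bounded scalar function $\beta$. The second identity in (15) gives $(\partial_\xi\beta)\,C(\eta,\theta)=(\partial_\eta\beta)\,C(\xi,\theta)$. Since $n\ge2$, this forces $d\beta=0$. ∎

Now apply Lemma 5 to $G^\psi$ for a countable dense family of test functions $\psi$. For almost every $x$, the distributional Hessian of $R(x,\cdot)$ is a scalar distribution times the fixed form $C_x$. By symmetry of third derivatives, as in the last lines above, this scalar is constant in $v$. Homogeneity then gives $R(x,v)=\kappa(x)C_x(v,v)$.

If $\int\psi=1$, then $G^\psi=2\kappa(x)C$, so Lemma 5 shows that $\kappa$ is constant. It is positive by Lemma 1. By (11) and (14), the locally Lipschitz function $\Phi_c-\kappa\Phi_c^\star$ has zero differential almost everywhere, so it is constant. This proves case 2.

#### 5) Exceptional chains

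If $Q_{ij}=\alpha_i\beta_j$ for $i\neq j$, use the coordinates $\nu=\alpha p/\sum_i\alpha_ip_i$. Take $D=D_{\rm KL}(\nu\|\nu')$ and

$$\Phi_c=\sum_j\big[(c_j-Q_{jj}+\alpha_j\beta_j)\nu_j-\alpha_j\beta_j\log\nu_j\big].$$

Then $\partial\Phi_c/\partial\nu_j=c_j-F_j$. This extends the construction in [12].

For a star with center $1$, use $\nu_j=Q_{j1}p_j/p_1$ for $j\ge2$. Take $D=\sum_{j\ge2}[\nu_j\log(\nu_j/\nu_j')-\nu_j+\nu_j']$ and

$$\Phi_c=\tfrac12\Big(\sum_{j\ge2}\nu_j\Big)^2+\sum_{j\ge2}\big[(c_j-c_1+Q_{11}-Q_{jj})\nu_j-Q_{1j}Q_{j1}\log\nu_j\big].$$

Then $\partial\Phi_c/\partial\nu_j=(c_j-F_j)-(c_1-F_1)$.

In both cases the proximal problem is strictly convex in $\nu$, and its stationarity condition is (12). By Appendix A, that equation has a solution satisfying (5), so $D$ is admissible. Let $p_2\to0$ with the ratios of the other entries fixed. Then $R_D(x,\mathbf 1_2)$ is of order $p_2$, whereas $\operatorname{Var}_\rho(\mathbf 1_2)$ is of order $p_2^2$. This proves case 3. ∎

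### C. Proof of Theorem 3

For chains, $1\Rightarrow2$ is (11). For $b=-\nabla U$, put $f=x+U$. Then $F=\Delta f-\nabla U\cdot\nabla f+|\nabla f|^2$ and $\rho\propto e^{2f-U}$. Integration by parts gives

$$d\Phi_c(v)=2\,\mathbb E_\rho[\nabla f\cdot\nabla v]+2\operatorname{Cov}_\rho(|\nabla f|^2+c,v)=-2\operatorname{Cov}_\rho(F-c,v).$$

The implication $2\Rightarrow3$ is immediate. For $3\Rightarrow1$ we need a counterpart of Lemma 3. Its proof confines the diffusion to a loop by a strong potential, a device familiar from constrained quantum mechanics [20].

**Lemma 6.** *If $b$ is not a gradient, then $\Delta+b\cdot\nabla+V$ has a nonreal eigenvalue for some smooth real $V$.*

*Proof.* There is a smooth embedded loop $\Gamma$ along which $b$ has nonzero circulation. If the one-form dual to $b$ is not closed, take a small circle. Otherwise take a shortest loop with nonzero circulation. It is a closed geodesic, and it is simple, since a self-intersection would split off a shorter such loop.

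Conjugation by a positive function changes $b$ by an arbitrary gradient and adds a real potential. We may therefore modify $b$ by gradients. In particular, we may assume that on $\Gamma$ it equals $\beta\,\partial_s$, where $s$ is arclength and $\beta\ne0$ is constant. On $\Gamma$, the operator $A:=\partial_s^2+\beta\partial_s$ has the nonreal eigenvalue $\zeta_0=-k^2+\mathrm i\beta k$, where $k=2\pi/\operatorname{length}(\Gamma)$. If $\dim\mathcal M=1$, we are done.

Otherwise, let $r$ be the distance to $\Gamma$, and extend $s$ to a thin tube $\{r<r_0\}$ by nearest point projection. Choose smooth functions as follows:

- $H=r^2/2$ in the tube, and $H\ge r_0^2/2$ outside it;
- $K\ge0$, with $K=0$ for $r\le r_0/2$ and $K=1$ outside the tube;
- $\chi$ is supported in $\{r<r_0/2\}$ and equals $1$ near $\Gamma$.

It suffices to find a nonreal eigenvalue of one of the operators

$$A_N:=\Delta+(b-N\nabla H)\cdot\nabla-NK,\qquad N\in\mathbb N.$$

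These have compact resolvent. We let $A_N$ act in $L^2(m_N)$, where $m_N$ is the probability measure with density proportional to $e^{-NH}$. Then

$$\int\varphi\,A_Nf\,dm_N=\int\big(-\nabla f\cdot\nabla\varphi+\varphi\,b\cdot\nabla f-NKf\varphi\big)\,dm_N.\tag{25}$$

Let $f_0=\chi e^{\mathrm iks}$. In the tube, $\nabla H\cdot\nabla s=0$. On $\Gamma$, we have $|\nabla s|=1$ and $\Delta s=0$. Thus, near $\Gamma$, the function $(A_N-\zeta_0)f_0$ is independent of $N$ and vanishes on $\Gamma$. Elsewhere it is $O(N)$, on a set of exponentially small measure. Hence $\|(A_N-\zeta_0)f_0\|\to0$, while $\|f_0\|\to1$.

Take a closed disc around $\zeta_0$ that avoids the real axis and the other eigenvalues of $A$. Suppose every $A_N$ has real spectrum. The resolvents are then holomorphic on the disc, and their norms at $\zeta_0$ tend to infinity. By the maximum principle, there are points $\zeta_N$ on the boundary circle and unit vectors $f_N$ with $\|(A_N-\zeta_N)f_N\|\to0$. Along a subsequence, $\zeta_N\to\zeta$.

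Taking $\varphi=\bar f_N$ in (25) shows that $\int(|\nabla f_N|^2+NK|f_N|^2)\,dm_N$ is bounded. In particular, the mass of $|f_N|^2$ outside the tube tends to zero.

Use Fermi coordinates in the tube, with a parallel normal frame. Up to a factor $1+O(r)+o(1)$, the measure $m_N$ is the product of normalized arclength and a Gaussian of variance $1/N$ conditioned on the normal ball. That conditioned Gaussian has Poincaré constant at most $1/N$ [21]. Let $\tilde f_N(s)$ be the average of $f_N$ against it. Then $\tilde f_N$ is bounded in the Sobolev space $H^1(\Gamma)$, and $f_N-\tilde f_N\to0$ in $L^2(m_N)$ on the tube. A subsequence of $\tilde f_N$ therefore converges, weakly in $H^1$ and strongly in $L^2$, to some $f\ne0$.

Finally, take $\varphi=\chi\psi(s)$ in (25), with $\psi$ smooth. We have $K\chi=0$, $\nabla s=\partial_s+O(r)$, $b=\beta\partial_s+O(r)$ and $\int r^2dm_N\to0$. Passing to the limit gives

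$$\int_\Gamma\big(-f'\psi'+\beta f'\psi-\zeta f\psi\big)\,ds=0 .$$

So $\zeta$ is an eigenvalue of $A$ on the boundary circle, a contradiction. ∎

Suppose now that the signal is not reversible. Lemma 3 or Lemma 6 gives a real $V$ such that the generator plus $V$ has a nonreal eigenvalue. For a chain, perturb $V$ so that its entries are distinct. Choose the sensor $h=\sigma\sqrt{2(1+\max V-V)}$, so that $c=-V$ in $E$ at $y=0$.

Let $e^{x_*}$ be the positive principal eigenfunction of the adjoint operator. Then $x_*$ is a zero of $F-c$. By (16), or the same conjugation for diffusions, $L=F'(x_*)$ has an invariant real plane $\Pi\subset E$ on which its eigenvalues are nonreal.

Suppose that $g(F-c,\cdot)=-d\Phi$. For $v,w\in\Pi$, we then have

$$d\Phi(x_*+v)\,w=-g_{x_*}(Lv,w)+o(|v|)\quad\text{as }v\to0 .$$

For diffusions, this uses the identity $F(x_*+v)-c=Lv+|\nabla v|^2$, whose right side stays in a finite dimensional space. Thus the restriction of $\Phi$ to $x_*+\Pi$ is twice differentiable at $x_*$, and its second derivative is symmetric. This makes $L|_\Pi$ self-adjoint for $g_{x_*}$, contradicting its nonreal spectrum. ∎
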